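\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Kf}{\mathbf{K}_f}
\newcommand{\Kt}{\mathbf{K}_t}
\newcommand{\Covy}{\boldsymbol{\Sigma}_y}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\defeq}{\stackrel{\text{\tiny def}}{=}}

\title{A Short Proof of Numerical Stability for\\ Semi-parametric Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the stability theorem of Dezfouli, Bonilla and Nock, which confines the covariance spectrum of their Gaussian process network model to an explicit interval with high probability. The hypothesis of the theorem makes the whole weighted adjacency matrix small in Frobenius norm. One application of Markov's inequality and the triangle inequality then suffice. With the same hypothesis and the same interval, the proof lowers the failure probability from $N^{-c}$ to $\exp(-N^{1-\gamma})$, holds for every number $N$ of nodes, and covers continuous relaxations of the adjacency matrix. An example shows that the exponent $1-\gamma$ is optimal.
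\end{abstract}

\section{Introduction}\label{sec:intro}

In many systems, such as genomes, brains and housing markets, signals can be measured at the \textit{nodes} of a network while its \textit{arcs} stay hidden. \citet{DBN17} infer the arcs from a model in which each node adds a Gaussian process trend of its own to a linear combination of the signals at the other nodes. The coefficients form a random matrix $\B$, whose entries are products of an arc indicator and a Gaussian weight.

Inference in this model repeatedly draws $\B$ and evaluates a Gaussian likelihood whose covariance $\Covy$ involves $(\I-\B)^{-1}$. It therefore matters that a typical draw gives a well-conditioned covariance. The main theorem of \citet[Theorem~3]{DBN17} guarantees this under a condition on the second moments of the weights. Its proof passes through seven auxiliary statements, which serve to control each row and each column of $\B$.

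\textbf{Main contribution}. We prove that theorem directly, with no auxiliary statement. The observation behind the proof is that the rows need not be treated one at a time. Summing the hypothesis over all of them gives
\[
\expect\Big[\sum_{i,j}B_{ij}^2\Big]\le \frac1{200},
\]
whereas the conclusion holds for \textit{every} matrix with $\sum_{i,j}B_{ij}^2\le 1/16$. What remains is to bound the probability that one sum of independent nonnegative variables exceeds $1/16$.

\textbf{Theoretical analysis}. The gap between $1/200$ and $1/16$ is wide enough for the crudest exponential moment bound, so we need no centering, no variance estimate and no union bound. The only fact used about the standard Gaussian $Z$ is $\expect[e^{Z^2/4}]=\sqrt2$.

\textbf{Results}. The shorter argument proves more. The failure probability is at most $\exp(-N^{1-\gamma})$ for every network size $N$, where $\gamma$ is the parameter in the hypothesis, and this power of $N$ cannot be raised. The arc indicators may also be replaced by arbitrary independent variables in $[0,1]$.

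We fix the model in \S\ref{sec:model} and state the results in \S\ref{sec:stability}. Earlier work is compared in \S\ref{sec:related}, and \S\ref{sec:conclusion} concludes. The proofs follow in an appendix (\S\ref{sec:proofs}), where \S\ref{proof:main} contains the entire proof of the main theorem.

\section{Model Specification}\label{sec:model}

A network on $N$ nodes is described by $N\times N$ matrices $\A$ (adjacency) and $\W$ (weights). Their entrywise product is $\B\defeq\A\odot\W$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\B\|_F^2\defeq\sum_{i,j}B_{ij}^2$. The spectrum of a symmetric matrix is denoted by $\lambda(\cdot)$, with smallest element $\lambda^\downarrow(\cdot)$ and largest element $\lambda^\uparrow(\cdot)$.

\subsection{Marginal Likelihood Given Network Parameters}

Each node is observed at $T$ times. Fix a positive semi-definite $T\times T$ kernel matrix $\Kt$ and noise variances $\sigma_f^2,\sigma_y^2\ge0$. When $\I-\B$ is invertible, put
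\[
\G\defeq(\I-\B)^{-1},\qquad \Kf\defeq\G\G^\top,\qquad \E\defeq(\G\B)(\G\B)^\top .
\]
Given $\A$ and $\W$, the vector $\y$ of all $n\defeq NT$ observations is a centered Gaussian with covariance
\begin{equation}\label{eq:cov}
\Covy\defeq\Kf\otimes\Kt+(\sigma_f^2\E+\sigma_y^2\I)\otimes\I ,
\end{equation}
where $\otimes$ denotes the Kronecker product. If $\Covy$ is positive definite, then
\begin{equation}\label{eq:lik}
-\log p(\y\mid\A,\W)=\tfrac12\log\det(2\pi\Covy)+\tfrac12\,\y^\top\Covy^{-1}\y .
\end{equation}

\subsection{Distribution of the Network Parameters}

We work with the following sampling model.
\begin{itemize}
\item[($M^+$)] The variables $A_{ij},W_{ij}$ are mutually independent. Each $W_{ij}$ has law $\mathcal N(\mu_{ij},\sigma_{ij}^2)$ with $\sigma_{ij}\ge0$. Each $A_{ij}$ takes values in $[0,1]$ and has mean $p_{ij}$.
\end{itemize}
Model ($M$) of \citet{DBN17} is the special case in which $A_{ij}$ is Bernoulli with a random parameter of mean $p_{ij}$. Independence is implicit in their statement: their posterior factorizes over all entries, and their proof uses independence in its Lemma~10. Self-loops can be excluded by taking $p_{ii}=\mu_{ii}=\sigma_{ii}=0$. Model ($M^+$) also allows $A_{ij}$ itself to follow a Concrete distribution \citep{MMT17}, as it does in their inference algorithm.

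Let $v_{ij}\defeq\mu_{ij}^2+\sigma_{ij}^2$. Define $U,S:\{1,\dots,2N\}\to\mathbb R_+$ by setting, for $1\le i\le N$,
\begin{align*}
U(i)&\defeq\frac2N\sum_j p_{ij}v_{ij}, & U(N+i)&\defeq\frac2N\sum_j p_{ji}v_{ji},\\
S(i)&\defeq\frac1N\sum_j v_{ij}, & S(N+i)&\defeq\frac1N\sum_j v_{ji}.
\end{align*}
These are the functions $U$ and $S$ of \citet{DBN17} with the normalizations multiplied out. Indeed, in their notation, $\tilde p^{\mu}_{i.}\,\overline\mu^+_{i.}=\frac1N\sum_jp_{ij}\mu_{ij}^2$ and $\tilde p^{\sigma}_{i.}\,\overline\sigma^+_{i.}=\frac1N\sum_jp_{ij}\sigma_{ij}^2$, and likewise for columns.

\section{Numerical Stability}\label{sec:stability}

We start with the qualitative fact that the likelihood is almost surely defined. It contains Theorems~1 and~2 of \citet{DBN17}. The main theorem does not depend on it, and we include it because it too has a very short proof.

\begin{theorem}\label{th:as}
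Under ($M^+$), assume that there are no self-loops and that $\sigma_{ij}>0$ for $i\ne j$. Then $\I-\B$ is almost surely invertible. If also $\sigma_y^2>0$, then almost surely $\log p(\y\mid\A,\W)$ is finite for all $\y$.
\end{theorem}

\noindent(Proof in \S\ref{proof:as}.) The main theorem is the quantitative counterpart. Its interval has the endpoints
\[
\lambda_\circ\defeq\tfrac12\lambda^\downarrow(\Kt)+\sigma_y^2,\qquad
\lambda_\bullet\defeq2\lambda^\uparrow(\Kt)+\sigma_f^2+\sigma_y^2 .
\]

\begin{theorem}[Main theorem]\label{th:main}
Let $0<\gamma<1$ and $N\ge1$. Under ($M^+$), assume that
\begin{equation}\label{eq:hyp}
\frac{\max_iS(i)}{N^\gamma}\;\le\;\max_iU(i)\;\le\;\frac1{100N^2}.
\end{equation}
Then, with probability at least $1-\exp(-N^{1-\gamma})$, the matrix $\I-\B$ is invertible and
\[
\lambda(\Covy)\subset[\lambda_\circ,\lambda_\bullet].
\]
In particular, for any $c>0$, this probability is at least $1-N^{-c}$ once $N$ exceeds a constant that depends only on $c$ and $\gamma$.
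\end{theorem}

\noindent(Proof in \S\ref{proof:main}.) The last sentence, restricted to model ($M$), is Theorem~3 of \citet{DBN17}. Each inequality in \eqref{eq:hyp} has a plain role. The right one bounds the mean of $\|\B\|_F^2$. The left one then bounds every single $v_{ij}$, which excludes arcs that are rare but heavy.

Bounds on the spectrum carry over to the likelihood.

\begin{corollary}\label{cor:lik}
In the setting of Theorem~\ref{th:main}, let $\lambda_\circ>0$. With probability at least $1-\exp(-N^{1-\gamma})$, every $\y$ satisfies
\[
\frac n2\log(2\pi\lambda_\circ)+\frac{\|\y\|^2}{2\lambda_\bullet}
\;\le\;-\log p(\y\mid\A,\W)\;\le\;
\frac n2\log(2\pi\lambda_\bullet)+\frac{\|\y\|^2}{2\lambda_\circ}.
\]
\end{corollary}

\noindent(Proof in \S\ref{proof:cor}.) This is a corrected form of Corollary~4 of \citet{DBN17}. The lower bound printed there grows like $\lambda_\circ\|\y\|^2$, which exceeds the upper bound above when, for example, $\lambda_\circ\ge1$ and $\|\y\|$ is large.

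Finally, passing to the Frobenius norm loses nothing in the power of $N$.

\begin{theorem}\label{th:sharp}
Let $0<\gamma<1$, $N\ge2$, $\Kt=\I$ and $\sigma_f^2\le1/4$. There is an instance of model ($M$) that satisfies \eqref{eq:hyp} and has
\[
\pr\big[\lambda^\downarrow(\Covy)<\lambda_\circ\big]\;\ge\;\frac{\exp(-841N^{1-\gamma})}{6N^\gamma}.
\]
\end{theorem}

\noindent(Proof in \S\ref{proof:sharp}.) Hence no exponent larger than $1-\gamma$ is possible in Theorem~\ref{th:main}.

\section{Related Work}\label{sec:related}

The model, hypothesis \eqref{eq:hyp} and the interval $[\lambda_\circ,\lambda_\bullet]$ are due to \citet{DBN17}, whose proof is the only earlier one we know of.\footnote{A conference version is \citet{DBN18}. We did not have access to its full text, and all numbering and comparisons here refer to the arXiv version.} That proof (i) finds a sub-Gaussian parameter for each entry of $\B$ through an inequality for Matsushita's entropy (their Theorem~8 and Lemma~9); (ii) bounds the mean of a folded Gaussian (Lemma~11); (iii) controls the $\ell_1$ norms of all rows and columns by concentration and a union bound (Lemmas~10, 12 and~13); (iv) converts these norms into eigenvalue bounds for fixed Bernoulli parameters (Theorem~7); and (v) extends the result to random parameters. Here, one exponential moment of $\|\B\|_F^2$ replaces (i)--(iii), the triangle inequality does the work of (iv), and (v) is not needed. The closing step, which adds up the spectral bounds for the terms of \eqref{eq:cov}, is the same as theirs.

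Our probabilistic tools are classical. Applying Markov's inequality to an exponential is the method of Bernstein and \citet{Che52}, and bounding the exponential by its chord is the device of \citet{Hoe63}. The closest precedent for our tail bound is Lemma~3.1 of \citet{Zho19}, which treats sums of Bernoulli-masked squares of centered sub-Gaussian variables, also by multiplying moment generating functions. \citet{HWZ24} extend such inequalities to other tail classes. Those results describe two-sided deviations from the mean, which requires second-order estimates. We need only an upper tail far from the mean, so a first-order bound is enough, and we derive it in place. The polynomial argument for Theorem~\ref{th:as} is also standard \citep[see e.g.][]{Oka73}. What we add is the reduction of the stability theorem to the Frobenius norm, which makes these elementary tools sufficient.

A different stability question for linear causal models is studied by \citet{SLG19}. They ask how sensitive the recovered weights are to perturbations of the covariance.

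\section{Conclusion \& Discussion}\label{sec:conclusion}

The stability theorem follows from the single event $\|\B\|_F\le1/4$. This gives a short proof and the optimal power of $N$ in the exponent of the failure probability. It also shows the scope of the theorem: hypothesis \eqref{eq:hyp} describes networks that are, as a whole, small perturbations of the empty network. Dense networks with centered weights of variance of order $1/N$ have $\expect[\|\B\|_F^2]$ of order $N$. They lie outside \eqref{eq:hyp}, and a stability proof for them would have to use cancellation between the signs of the weights.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:as}}\label{proof:as}

Condition on $\A$. Then $\det(\I-\A\odot\W)$ is a polynomial in the off-diagonal weights, and it equals $1$ at $\W=\mathbf 0$. The zero set of a nonzero polynomial has Lebesgue measure zero, and these weights have a joint density. So the determinant is almost surely nonzero. In that case $\Covy-\sigma_y^2\I$ is positive semi-definite by \eqref{eq:cov}, and \eqref{eq:lik} is finite whenever $\sigma_y^2>0$. \qed

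\subsection{Proof of Theorem \ref{th:main}}\label{proof:main}

\noindent\textbf{Step 1: $\|\B\|_F\le1/4$ with high probability.}
Put $\kappa\defeq N^{1-\gamma}$. Hypothesis \eqref{eq:hyp} gives
\[
v_{ij}\le N S(i)\le\frac1{100\kappa},\qquad
\sum_{i,j}p_{ij}v_{ij}=\frac N2\sum_{i=1}^NU(i)\le\frac1{200}.
\]
So the random variables $\theta_{ij}\defeq100\kappa\,v_{ij}A_{ij}$ lie in $[0,1]$ and satisfy $\sum_{i,j}\expect[\theta_{ij}]\le\kappa/2$.

Write $W_{ij}=\mu_{ij}+\sigma_{ij}Z_{ij}$, where the $Z_{ij}$ are standard Gaussians, independent of each other and of $\A$. Let $X_{ij}\defeq(1+Z_{ij}^2)/4$. Since $e<4$,
\[
\expect\big[e^{X_{ij}}\big]=\frac{e^{1/4}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-z^2/4}\,\mathrm dz=e^{1/4}\sqrt2<2 .
\]
The Cauchy--Schwarz inequality gives $W_{ij}^2\le v_{ij}(1+Z_{ij}^2)$. Together with $A_{ij}^2\le A_{ij}$, this yields $25\kappa B_{ij}^2\le\theta_{ij}X_{ij}$. By convexity, $e^{\theta x}\le1+\theta(e^x-1)$ for $\theta\in[0,1]$. As $\theta_{ij}$ and $X_{ij}$ are independent,
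\[
\expect\big[e^{25\kappa B_{ij}^2}\big]
\le1+\expect[\theta_{ij}]\big(\expect\big[e^{X_{ij}}\big]-1\big)
\le1+\expect[\theta_{ij}]
\le e^{\expect[\theta_{ij}]}.
\]
The entries of $\B$ are independent, so Markov's inequality gives
\[
\pr\Big[\|\B\|_F>\frac14\Big]
\le e^{-25\kappa/16}\prod_{i,j}\expect\big[e^{25\kappa B_{ij}^2}\big]
\le e^{-25\kappa/16+\kappa/2}
\le e^{-\kappa}.
\]

\noindent\textbf{Step 2: $\|\B\|_F\le1/4$ implies the conclusion.}
We have $\|\B\|\le\|\B\|_F\le1/4$, so by the triangle inequality
\[
\tfrac34\|\x\|\le\|(\I-\B)\x\|\le\tfrac54\|\x\|\qquad\text{for all }\x\in\mathbb R^N.
\]
Thus $\G=(\I-\B)^{-1}$ exists, its singular values lie in $[4/5,4/3]$, and $\|\G\B\|\le1/3$. Squaring,
\[
\lambda(\Kf)\subset\big[\tfrac{16}{25},\tfrac{16}9\big]\subset\big[\tfrac12,2\big],\qquad
\lambda(\E)\subset\big[0,\tfrac19\big]\subset[0,1].
\]
The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. The two symmetric summands of \eqref{eq:cov} therefore have their spectra in
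\[
\big[\tfrac12\lambda^\downarrow(\Kt),\,2\lambda^\uparrow(\Kt)\big]
\qquad\text{and}\qquad
\big[\sigma_y^2,\,\sigma_f^2+\sigma_y^2\big],
\]
respectively. Adding their quadratic forms gives $\lambda(\Covy)\subset[\lambda_\circ,\lambda_\bullet]$.

For the last assertion, $e^{-\kappa}\le N^{-c}$ as soon as $N^{1-\gamma}\ge c\log N$. This holds for all $N$ beyond a constant that depends only on $c$ and $\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:lik}}\label{proof:cor}

On the event of Theorem~\ref{th:main}, we have $\lambda_\circ^n\le\det\Covy\le\lambda_\bullet^n$ and $\|\y\|^2/\lambda_\bullet\le\y^\top\Covy^{-1}\y\le\|\y\|^2/\lambda_\circ$. Substitute these bounds into \eqref{eq:lik}. \qed

\subsection{Proof of Theorem \ref{th:sharp}}\label{proof:sharp}

Again let $\kappa=N^{1-\gamma}$, and exclude self-loops. For $i\ne j$, let $A_{ij}$ be Bernoulli with mean $p_{ij}=N^{-\gamma}/2$, and take $\mu_{ij}=\sigma_{ij}=\sqrt{v_{ij}/2}$, where
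\[
v_{12}=\frac1{200\kappa},\qquad v_{ij}=\frac1{200\kappa N}\quad\text{for all other pairs }i\ne j .
\]
Every row sum and column sum of $(v_{ij})$ is at most $1/(100\kappa)$. Hence $U(i)=N^{-\gamma}S(i)\le1/(100N^2)$ for all $i\le2N$, and \eqref{eq:hyp} holds. By Theorem~\ref{th:as}, $\G$ exists almost surely.

We have $W_{12}=(1+Z)/(20\sqrt\kappa)$ with $Z$ standard Gaussian. Consider the event that $A_{12}=1$ and $40\sqrt\kappa\le Z\le41\sqrt\kappa$. Since $\kappa\ge1$, its probability is at least
\[
\frac1{2N^\gamma}\cdot\frac{\sqrt\kappa}{\sqrt{2\pi}}\,e^{-41^2\kappa/2}\;\ge\;\frac{e^{-841\kappa}}{6N^\gamma}.
\]
On this event $B_{12}>2$, so $b\defeq\|\B^\top\eone\|^2>4$, where $\eone$ is the first coordinate vector. Let $\x\defeq(\I-\B)^\top\eone$. Then $\G^\top\x=\eone$, and $\|\x\|^2=1+b$ because $B_{11}=0$. Therefore
\[
\frac{\x^\top(\Kf+\sigma_f^2\E)\x}{\|\x\|^2}=\frac{1+\sigma_f^2b}{1+b}\le\frac{1+b/4}{1+b}<\frac12 .
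\]
Since $\Kt=\I$, we have $\Covy=(\Kf+\sigma_f^2\E+\sigma_y^2\I)\otimes\I$. It follows that $\lambda^\downarrow(\Covy)<\frac12+\sigma_y^2=\lambda_\circ$. \qed

\end{document}
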